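\documentclass{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\er}{\operatorname{er}}
\newcommand{\eer}{\widehat{\er}}
\newcommand{\po}{\operatorname{Poi}}
\newcommand{\dev}{\operatorname{dev}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}

\title{A PAC-Bayesian Bound for Lifelong Learning\\ with Random Sample Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
PAC-Bayesian bounds for lifelong learning control the error of a learning algorithm on tasks that have not been seen yet. For general algorithms, the bound of Pentina and Lampert and its successors contain a within-task term that persists however many tasks are observed. With $m$ examples and a divergence $K$ per task, this term has order $\sqrt{K/m}$, or $K/m$ at best.

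We prove a bound, for every algorithm and every bounded loss, in which the within-task term is multiplied by a factor that depends only on how the sample sizes fluctuate. Suppose that they are Poisson, with unknown means that may depend on the task in any way. Then the term can be reduced to $\exp(-\Omega(m^{1/3}))$, regardless of $K$, while the environment term keeps its order. It can also be driven to zero by observing more tasks of the same small size. We determine the best possible rate up to absolute constants in front and in the exponent. In particular, the rate $1/\sqrt n$ in the number of tasks is attainable exactly when $m$ is at least of order $\log^3 n$. Some condition on the sizes is necessary: if they are fixed, no bound for general algorithms converges to the transfer risk.
\end{abstract}

\section{Introduction}
A learning system that serves many users, hospitals or schools meets many related problems and has little data for each. In \emph{lifelong learning}, also called meta-learning, it uses the problems seen so far to prepare for new ones. \citet{baxter} formalized this by letting the tasks be independent draws from an unknown \emph{environment}. The quantity of interest is the \emph{transfer risk}, the expected error after training on a new task. This paper asks: \emph{how accurately can the transfer risk be bounded when tasks are plentiful but small?}

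\paragraph{Bounds for lifelong learning.}
\citet{pentina} gave the first PAC-Bayesian answer. They let the learning algorithm depend on a prior, and they learn a distribution $\cQ$ over priors, starting from a fixed distribution $\cP$. Suppose there are $n$ tasks with $m$ examples each, and let $K$ be the average divergence of the task posteriors from the prior. At a fixed confidence level, their Theorem~1 bounds the transfer risk by the average training error plus
\begin{equation}
O\Big(\frac{\KL(\cQ\|\cP)+1}{\sqrt n}+\frac{K+1}{\sqrt m}\Big).
\label{eq:PL}
\end{equation}
This was refined by \citet{amit}, \citet{rothfuss}, \citet{rezazadeh} and others. Up to logarithmic terms, \citet{zakerinia24} obtain
\begin{equation}
\sqrt{\frac{\KL(\cQ\|\cP)}{2n}}+\sqrt{\frac{\KL(\cQ\|\cP)}{2nm}+\frac{K}{2m}} .
\label{eq:ZBL}
\end{equation}
\citet{guan} proved fast-rate bounds, in which the square roots disappear when the training error is small. The strongest general results we know are those of \citet{zakerinia25}, who extend the fast rates to environments in which the sample size is drawn at random together with the task.

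As $n\to\infty$, all these bounds retain a within-task term of order $\sqrt{K/m}$ in general and $K/m$ at best. \citet{pentina} and \citet{zakerinia24} interpret it as an uncertainty that additional tasks cannot reduce. The known ways around it restrict the algorithm or change the target. \citet{maurer05} and \citet{farid} assume stability. \citet{ding} let the observed tasks be larger than the future ones. Holding out data within each task \citep[e.g.][]{yin} certifies the algorithm on smaller training sets than those at hand.

We show that the fluctuation of the sample sizes, so far treated as a complication, can be used to remove the within-task term. In Section~\ref{sec:bound} we prove a bound that holds in every environment and for every algorithm. It corrects the training error by a signed combination of held-out errors, and it multiplies the within-task term by a factor that depends only on the weights of the combination and on the distributions of the sizes.

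In Sections~\ref{sec:bounded} and~\ref{sec:adapted} we construct weights. Our main model is that the examples of each task arrive at random, at a rate that is unknown and may be correlated with the task, so that each sample size is Poisson. One choice of weights then replaces \eqref{eq:PL} and \eqref{eq:ZBL} by
\[
O\Big(\sqrt{\frac{\KL(\cQ\|\cP)+1}{n}}+\frac1n\sum_{i=1}^n e^{-m_i^{1/3}/4}\Big),
\]
where $m_1,\dots,m_n$ are the observed sizes. A similar result holds for binomial sizes. A second choice gives a bound that tends to zero with $n$ even if the tasks have only a few examples on average. Section~\ref{sec:lower} proves a lower bound of the same form. It also shows that convergence is impossible for deterministic sizes, where we claim no improvement over earlier work.

Several of our tools come from elsewhere. Cancelling a bias by combining estimates at several sample sizes is the idea behind Richardson extrapolation and the jackknife. Our first weights are built from polynomials with small coefficients and a zero of high order at $1$, obtained by interpolation at squares as in \citet{bek}. The second choice uses Chebyshev polynomials in the way \citet{wuyang} use them to estimate support sizes. The lower bound combines secret sharing \citep{shamir} with the method of duality and complex analysis of \citet{psw} and \citet{pw}.

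\paragraph{The PAC-Bayesian framework.}
Let $H$ be a set of functions from $\mathcal X$ to $\mathcal Y$ and let $\ell:\mathcal Y\times\mathcal Y\to[0,1]$ be a loss. A distribution $Q$ over $H$ defines a randomized predictor. Its risk under a data distribution $D$ is $\er_D(Q)=\E_{h\sim Q}\E_{(x,y)\sim D}\,\ell(h(x),y)$. PAC-Bayesian bounds \citep{mcallester} compare this risk with the training error, for all \emph{posteriors} $Q$ at once, at a price that depends on the Kullback--Leibler divergence from a fixed \emph{prior}. They rest on the change of measure inequality
\begin{equation}
\E_{f\sim\rho}\,g(f)\le \KL(\rho\|\rho_0)+\log\E_{f\sim\rho_0}e^{g(f)},
\label{eq:DV}
\end{equation}
which holds for all distributions $\rho,\rho_0$ and bounded $g$. All maps are assumed measurable and logarithms are natural. We write $\po_\lambda(k)=e^{-\lambda}\lambda^k/k!$ and use the Chernoff bounds
\begin{equation}
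\Pr(m<\lambda/2)\le e^{-\lambda/8},\qquad \Pr(m>2\lambda)\le e^{-\lambda/3}\qquad\text{for } m\sim\po_\lambda .
\label{eq:chernoff}
\end{equation}

\section{PAC-Bayesian Lifelong Learning with Random Sample Sizes}\label{sec:bound}
A task $t$ consists of a data distribution $D_t$ and a distribution $p_t$ on $\{0,1,2,\dots\}$. Its training set is generated by drawing $m\sim p_t$ and then $S\sim D_t^m$. An environment is a distribution over tasks. Since $p_t$ may be a point mass, this covers every joint distribution of data distribution and sample size. The agent observes only the training sets $S_1,\dots,S_n$ of $n$ independent tasks, of sizes $m_1,\dots,m_n$.

A fixed but arbitrary learning algorithm maps a training set $S$ and a prior $P$ to a posterior $Q(S,P)$. We write $\eer(S,P)$ for the training error of $Q(S,P)$ on $S$, and set it to $0$ if $S$ is empty. Following \citet{pentina}, we fix a \emph{hyperprior} $\cP$ over priors and define the transfer risk of a \emph{hyperposterior} $\cQ$ by
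\[
\er(\cQ)=\E_{P\sim\cQ}\er(P),\qquad \er(P)=\E_{(t,S)}\er_{D_t}(Q(S,P)).
\]

The average training error is a biased estimate of the transfer risk, and its bias does not depend on $n$. We therefore correct it. Let $S^k$ consist of the first $k$ examples of $S$. For $k<|S|$ the quantity
\[
G_k(S,P)=\E_{h\sim Q(S^k,P)}\,\ell(h(x_{k+1}),y_{k+1})-\eer(S^k,P)\in[-1,1]
\]
is an unbiased estimate of the generalization gap at size $k$. No such estimate exists at $k=|S|$. However, a task that received $k$ examples might also have received a few more, so tasks with more data can stand in for tasks with less. We express this through real \emph{weights} $w=(w_{k,l})_{0\le k<l}$, fixed in advance, with
\[
W=1+\sup_l\sum_{k<l}|w_{k,l}|<\infty .
\]
The \emph{corrected training error} is
\[
\eer_w(S,P)=\eer(S,P)+\sum_{k<|S|}w_{k,|S|}\,G_k(S,P).
\]
The quality of the weights for a size distribution $p$ is measured by
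\begin{equation}
q_p(k)=p(k)-\sum_{l>k}w_{k,l}\,p(l),\qquad \kappa_w(p)=\sum_{k\ge0}|q_p(k)| .
\label{eq:kappa}
\end{equation}
We call $\kappa_w=\E_t\,\kappa_w(p_t)$ the \emph{residual}. It involves neither the algorithm nor the data distributions.

Finally, we need the usual within-task complexity
\[
\phi(S,P)=\min\Big\{1,\sqrt{\KL(Q(S,P)\|P)/|S|}\Big\}+\frac1{\sqrt{2|S|}}\le 2,
\]
with $\phi=1$ for empty $S$, and its weighted excess over a threshold $a\in[0,2]$,
\[
\Phi_{w,a}(S,P)=(\phi(S,P)-a)_++\sum_{k<|S|}|w_{k,|S|}|\,(\phi(S^k,P)-a)_+ .
\]
Let $\eer_w(\cQ)$, $\widehat\Phi_{w,a}(\cQ)$ and $\widehat V(\cQ)$ be the averages of $\eer_w$, $\Phi_{w,a}$ and $(\eer_w+\Phi_{w,a})^2$ over $S_1,\dots,S_n$ and $P\sim\cQ$. All three can be computed from the data.

\begin{theorem}\label{thm:main}
Fix any environment, learning algorithm, weights $w$, threshold $a\in[0,2]$ and $\delta\in(0,1)$, and let $0<\beta\le1/(6W)$. Each of the following inequalities holds with probability at least $1-\delta$ simultaneously for all hyperposteriors $\cQ$:
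\begin{align}
\er(\cQ)&\le \eer_w(\cQ)+\widehat\Phi_{w,a}(\cQ)+\min\{a,1\}\,\kappa_w+4W\sqrt{\frac{\KL(\cQ\|\cP)+\log\frac2\delta}{n}},
\label{eq:main}\\
\er(\cQ)&\le \eer_w(\cQ)+\widehat\Phi_{w,a}(\cQ)+\min\{a,1\}\,\kappa_w+\beta\widehat V(\cQ)+\frac{\KL(\cQ\|\cP)+\log\frac1\delta}{\beta n},
\label{eq:fast}\\
|\er(\cQ)-\eer_w(\cQ)|&\le \kappa_w+2W\sqrt{\frac{\KL(\cQ\|\cP)+\log\frac2\delta}{n}} .
\label{eq:twosided}
\end{align}
\end{theorem}

\begin{proof}
We first bound the bias of the corrected training error for a fixed prior, and then its fluctuation across tasks. Both steps use the following standard form of McAllester's inequality, which is proved in Appendix~\ref{app:pb}.

\begin{lemma}\label{lem:pb}
Let $X_1,\dots,X_l$ be i.i.d., let $g(f,x)$ take values in an interval of length $B$, and put $\dev(f)=\E\, g(f,X_1)-\frac1l\sum_{i}g(f,X_i)$. For every fixed distribution $\rho_0$ there is a function $Z\ge1$ of $X_1,\dots,X_l$ with $\E Z\le\sqrt2$ such that, for all $\rho$,
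\[
|\E_{f\sim\rho}\dev(f)|\le B\sqrt{(\KL(\rho\|\rho_0)+\log Z)/l}.
\]
\end{lemma}

Fix $P$ and let $g_t(k)=\E_{S\sim D_t^k}[\er_{D_t}(Q(S,P))-\eer(S,P)]\in[-1,1]$. Given $t$ and $|S|=l>k$, the expectation of $G_k(S,P)$ is $g_t(k)$. Hence
\begin{equation}
\er(P)-\E\,\eer_w(S,P)
=\E_t\Big[\sum_kp_t(k)g_t(k)-\sum_lp_t(l)\sum_{k<l}w_{k,l}\,g_t(k)\Big]
=\E_t\sum_kq_{p_t}(k)\,g_t(k).
\label{eq:bias}
\end{equation}
The sums converge absolutely because $W<\infty$. In particular, \eqref{eq:bias} is at most $\kappa_w$ in absolute value.

For $k\ge1$, apply Lemma~\ref{lem:pb} to $k$ examples of task $t$, with $\rho_0=P$ and $B=1$. This gives
\[
|\er_{D_t}(Q(S,P))-\eer(S,P)|\le\min\Big\{1,\sqrt{\KL(Q(S,P)\|P)/k}\Big\}+\sqrt{(\log Z)/k}.
\]
By Jensen's inequality, $\E\sqrt{\log Z}\le(\log\sqrt2)^{1/2}\le1/\sqrt2$. Thus $|g_t(k)|\le\E_{S\sim D_t^k}\phi(S,P)$, which is also true for $k=0$. Together with $|g_t(k)|\le1$ we get
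\[
|g_t(k)|\le\min\{a,1\}+\E_{S\sim D_t^k}(\phi(S,P)-a)_+ .
\]
We insert this into \eqref{eq:bias} and use $|q_p(k)|\le p(k)+\sum_{l>k}|w_{k,l}|p(l)$ on the second summand. With $U=\eer_w+\Phi_{w,a}$ the result is
\begin{equation}
\er(P)\le \E\, U(S,P)+\min\{a,1\}\,\kappa_w .
\label{eq:bias2}
\end{equation}

The sets $S_1,\dots,S_n$ are i.i.d., and we have $\eer_w\in[-W,W]$ and $U\in[-W,3W]$. Apply Lemma~\ref{lem:pb} with $X_i=S_i$ and $\rho_0=\cP$. By Markov's inequality, $Z\le2/\delta$ with probability at least $1-\delta$. The choice $g=U$ and \eqref{eq:bias2} give \eqref{eq:main}. The choice $g=\eer_w$ and \eqref{eq:bias} give \eqref{eq:twosided}.

For \eqref{eq:fast} we argue as in \citet{mhammedi}. Since $e^{-y-y^2}\le1-y$ for $|y|\le\frac12$, we have $\E\, e^{-\beta U-\beta^2U^2}\le e^{-\beta\E U}$ for each $P$. Therefore
\[
\E_{P\sim\cP}\exp\sum_{i=1}^n\Big(\beta\,\E\, U(S,P)-\beta U(S_i,P)-\beta^2U(S_i,P)^2\Big)
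\]
has expectation at most $1$, and it is at most $1/\delta$ with probability at least $1-\delta$. Now \eqref{eq:DV} and \eqref{eq:bias2} give \eqref{eq:fast}.
\end{proof}

To interpret the theorem, first take $w=0$ and $a=0$. Then \eqref{eq:main} is a bound of the classical type \eqref{eq:ZBL}, with within-task term $\frac1n\sum_i\E_{P\sim\cQ}\phi(S_i,P)$. Next, suppose that the observed values of $\phi$ do not exceed $a$, so that $a$ plays the role of $\sqrt{K/m}$. Then $\widehat\Phi_{w,a}$ vanishes and the within-task term is at most $a\kappa_w$: the classical term has been multiplied by the residual. Finally, for $a=2$ the bound contains no within-task divergence, and it applies even if that divergence is infinite. In each case, \eqref{eq:fast} gives an environment term of order $1/n$ when $\widehat V$ is small.

It remains to make $\kappa_w$ small while keeping $W$ moderate. The leave-one-out weights $w_{k,k+1}=1$, with all others zero, have $W=2$ and $\kappa_w(p)\le2\max_kp(k)$ for every unimodal $p$. To go further we need weights that cancel \eqref{eq:kappa} to high order for a whole family of distributions at once. We cannot estimate $p_t$, since only one draw from it is observed.

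\subsection{Weights of Bounded Norm}\label{sec:bounded}
For a polynomial $A(z)=\sum_j\alpha_jz^j$ and a summable sequence $p$ on $\mathbb Z$, write $\|A\|_1=\sum_j|\alpha_j|$ and $(Ap)(k)=\sum_j\alpha_jp(k+j)$. If $A(0)=1$, the weights $w_{k,k+j}=-\alpha_j$ satisfy
\[
W=\|A\|_1,\qquad \kappa_w(p)\le\|Ap\|_1 .
\]
A zero of $A$ at $1$ makes $Ap$ small when $p$ varies slowly. The polynomial $(1-z)^s$ has a zero of order $s$, but its norm is $2^s$. Spreading out the exponents keeps the norm bounded. Let $\xi_1=1$ and $\xi_{j+1}=4j^2$ for $j\ge1$. Put $A_0=1$ and, for $s\ge1$,
\[
A_s(z)=1-\sum_{j=1}^sc_{s,j}\,z^{\xi_j},\qquad c_{s,j}=\prod_{1\le i\le s,\ i\ne j}\frac{\xi_i}{\xi_i-\xi_j}.
\]
In particular $A_1=1-z$.

\begin{lemma}\label{lem:poly}
Let $r,s\ge1$ be integers.
\begin{enumerate}
\item[(i)] $\sum_{j\ge1}\sup_{s'\ge j}|c_{s',j}|\le1+\pi/2$. In particular, $\|A_s^r\|_1\le4^r$.
\item[(ii)] $\|A_s^r\po_\lambda\|_1\le(rs^3/\lambda)^{rs/2}$ for every $\lambda>0$.
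\item[(iii)] If $p$ is the law of a finite sum of independent Bernoulli variables and has variance $v>0$, then $\|A_s^rp\|_1\le(4\pi rs^3/v)^{rs/2}$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:poly}.

Let $\cE_\mu$ be the class of environments in which every $p_t$ is Poisson with some mean $\lambda_t\ge\mu$. The joint distribution of $D_t$ and $\lambda_t$ is otherwise arbitrary. On $\cE_\mu$, the weights of $(1-z)^2$ have $W=4$ and $\kappa_w\le2/\mu$. They cost two additional training runs per task. They turn a within-task term of order $\sqrt{K/\mu}$ into one of order $\sqrt K/\mu^{3/2}$, and for $\mu=100$ they divide it by $50$.

With the same bound on $W$, the weights of $A_s$ for $s=\lfloor\mu^{1/3}/2\rfloor$ give $\kappa_w\le e^{-s}$. This effect is not special to Poisson sizes. Suppose each task has a pool of examples, each of which is retained independently with an unknown task-dependent probability. If the sizes have variance at least $v$ given the task, part (iii) yields $\kappa_w\le e^{-s}$ for $s=\lfloor v^{1/3}/5\rfloor$.

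For Poisson sizes one does not even need to know $\mu$. Let $s_k=\lfloor k^{1/3}/3\rfloor$, and define $w^*$ by $w^*_{k,k+\xi_j}=c_{s_k,j}$ for $1\le j\le s_k$, with all other entries zero.

\begin{theorem}\label{thm:free}
Suppose that every $p_t$ is Poisson, with an arbitrary mean $\lambda_t>0$. For every learning algorithm and $\delta\in(0,1)$, with probability at least $1-\delta$, for all $\cQ$,
\[
|\er(\cQ)-\eer_{w^*}(\cQ)|\le17\sqrt{\frac{\KL(\cQ\|\cP)+\log\frac4\delta}{n}}+\frac{12}n\sum_{i=1}^ne^{-m_i^{1/3}/4}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:poly}(i), $W\le4$. For $p=\po_\lambda$ we have $q_p(k)=(A_{s_k}p)(k)$. Since $A_{s_k}$ has degree at most $4s_k^2\le k$, this involves $p(l)$ only for $k\le l\le2k$. By \eqref{eq:chernoff}, the indices $k\notin[\lambda/4,2\lambda]$ therefore contribute to $\kappa_{w^*}(p)$ at most
\[
4\Pr(m\notin[\lambda/2,2\lambda])\le4\min\{1,2e^{-\lambda/8}\}\le4\sqrt e\,e^{-\lambda^{1/3}/4}.
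\]
For the last step, distinguish $\lambda\le8$ from $\lambda>8$.

We group the other indices by the value $s=s_k$. It satisfies $s>(\lambda/4)^{1/3}/3-1$ and $s^3\le2\lambda/27$. By Lemma~\ref{lem:poly}(ii), each group contributes at most $(2/27)^{s/2}\le e^{-1.3s}$, and this also holds for $s=0$. The geometric series sums to at most $5.1\,e^{-\lambda^{1/3}/4}$. Altogether,
\[
\kappa_{w^*}\le12\,\E_t\,e^{-\lambda_t^{1/3}/4}\le12\,\E\, e^{-m^{1/3}/4},
\]
because $x\mapsto e^{-x^{1/3}/4}$ is convex. By Hoeffding's inequality, with probability at least $1-\delta/2$ the last expectation exceeds its empirical version by at most $\sqrt{\log(2/\delta)/(2n)}$. We combine this with \eqref{eq:twosided} at level $\delta/2$ and use $8+12/\sqrt2\le17$.
\end{proof}

Like the bound of \citet{pentina}, this bound contains only observable quantities. Its within-task term decays faster than every power of the sample sizes and does not depend on the algorithm. We have not optimized the constants. At moderate sizes, the weights of fixed order discussed above give smaller values.

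\subsection{Weights Adapted to the Number of Tasks}\label{sec:adapted}
With more tasks we can afford larger weights and so reduce the residual further. For $N,\mu\ge1$ and $\theta>0$ define
\begin{equation}
\Gamma_\theta(N,\mu)=\exp\Big(-\frac{L}{2(1+\theta\eta)}\Big)=\frac1{\sqrt N}\exp\Big(\frac{\theta\eta L}{2(1+\theta\eta)}\Big),
\qquad L=\log N,\quad\eta=\sqrt{\frac L\mu}.
\label{eq:Gamma}
\end{equation}
We keep the abbreviations $L$ and $\eta$ for the rest of the paper. The effective number of tasks for a hyperposterior is
\[
N(\cQ)=\frac{n}{\lfloor\KL(\cQ\|\cP)\rfloor+1+\log\frac2\delta}.
\]

\begin{theorem}\label{thm:rate}
For all $N,\mu\ge1$ there are explicit weights $w(N,\mu)$ with the following property. For every environment in $\cE_\mu$, every learning algorithm and $\delta\in(0,1)$, with probability at least $1-\delta$, for all $\cQ$ with $N(\cQ)\ge1$,
\begin{equation}
|\er(\cQ)-\eer_{w(N(\cQ),\mu)}(\cQ)|\le200\,\Gamma_{112}(N(\cQ),\mu).
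\label{eq:rate}
\end{equation}
\end{theorem}

\begin{proof}
We construct weights with
\begin{equation}
\sup_{\lambda\ge\mu}\kappa_w(\po_\lambda)+\frac W{\sqrt N}\le65\,\Gamma_{112}(N,\mu).
\label{eq:tradeoff}
\end{equation}
If $L<2$, take $w=0$. The left side is then $2$, while $\Gamma_{112}\ge1/e$. From now on let $L\ge2$.

\emph{Case $\eta\le1/16$.} Use $A_s^r$ with $s=\lfloor\min\{L/2,1/(e\eta)\}\rfloor\ge1$ and $r=\lceil L/(2s)\rceil$. Then $L/2\le rs\le L$ and $rs^3/\mu\le\eta^2s^2\le e^{-2}$. By Lemma~\ref{lem:poly}, the residual is at most $e^{-rs}\le N^{-1/2}$. Moreover $r\le3+e\eta L$, so $W\le4^r\le64e^{4\eta L}$. In this case $\Gamma_{112}\ge N^{-1/2}e^{7\eta L}$, and \eqref{eq:tradeoff} follows.

\emph{Case $\eta\ge2$.} Let $d=\lceil L/4\rceil$, so that $0<\mu\le d$. We use no other property of $\mu$ in the construction.

For $k>16d$ take the weights of $(1-z)^d$. These indices contribute at most $e^{-d}$ to $\kappa_w(\po_\lambda)$. Indeed, for $\lambda\ge8d$ their contribution is at most $(d/\lambda)^{d/2}$ by Lemma~\ref{lem:poly}(ii). For $\lambda<8d$ it is at most $2^d\Pr(m>16d)\le2^de^{-8d/3}$.

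For $k\le16d$, let $T_d$ be the Chebyshev polynomial of degree $d$ and put
\[
R(\lambda)=\sum_{j=0}^d\alpha_j\lambda^j=T_d\Big(\frac{40d+\mu-2\lambda}{40d-\mu}\Big)\Big/\,T_d\Big(\frac{40d+\mu}{40d-\mu}\Big),
\qquad w_{k,k+j}=-\alpha_j\frac{(k+j)!}{k!}\quad(1\le j\le d).
\]
Since $\alpha_0=1$, we have $q_{\po_\lambda}(k)=\po_\lambda(k)R(\lambda)$. All zeros of $R$ are positive, so its coefficients alternate in sign and
\[
\sum_{j=0}^d|\alpha_j|(17d)^j=R(-17d)\le T_d(2)\le4^d .
\]
As $|w_{k,k+j}|\le|\alpha_j|(17d)^j$, the two families of weights together have $W\le4^d+2^d$.

For $\lambda>40d$, the indices $k\le16d$ contribute at most $4^d\Pr(m\le17d)\le4^de^{-5d}\le e^{-d}$. For $\mu\le\lambda\le40d$ they contribute at most $|R(\lambda)|\le2e^{-\sqrt{\mu d/10}}$. Here we used $|T_d|\le1$ on $[-1,1]$ and
\[
T_d\Big(\frac{1+y^2}{1-y^2}\Big)\ge\frac12\Big(\frac{1+y}{1-y}\Big)^d\ge\frac12e^{2dy}\qquad\text{for } y=\sqrt{\mu/(40d)}.
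\]
The left side of \eqref{eq:tradeoff} is therefore at most
\[
3e^{-\sqrt{\mu L}/7}+8e^{-L/7}\le11e^{-L/(7\eta)}.
\]
This suffices because $\Gamma_{112}\ge e^{-L/(224\eta)}$.

\emph{Case $1/16<\eta<2$.} Use the preceding construction with $L/4\le\mu$ in place of $\mu$. It gives the bound $11e^{-L/14}\le11e^{-L/(224\eta)}$.

To finish, let $N_j=n/(j+\log\frac2\delta)$. For each $j\ge1$ with $N_j\ge1$, apply \eqref{eq:twosided} to $w(N_j,\mu)$ at level $2^{-j}\delta$, and take a union bound. For $j=\lfloor\KL(\cQ\|\cP)\rfloor+1$ the right side of \eqref{eq:twosided} is at most $\kappa_w+2\sqrt2\,W/\sqrt{N_j}$. Now use \eqref{eq:tradeoff} and $2\sqrt2\cdot65\le200$.
\end{proof}

The rate has three regimes. For fixed $\theta$,
\begin{equation}
\Gamma_\theta(N,\mu)=
\begin{cases}
\Theta(N^{-1/2}) & \text{if } \mu\ge\log^3N,\\[2pt]
N^{-1/2}\exp\big(\Theta\big(\sqrt{(\log^3N)/\mu}\big)\big) & \text{if } \log N\le\mu\le\log^3N,\\[2pt]
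\exp\big(-\Theta\big(\sqrt{\mu\log N}\big)\big) & \text{if } 1\le\mu\le\log N.
\end{cases}
\label{eq:regimes}
\end{equation}
In the first regime the whole bound has the order of the environment term of \eqref{eq:ZBL}. For the same conclusion \eqref{eq:ZBL} needs about $KN$ examples per task, compared with $\log^3N$ here. The last regime shows that the bound tends to zero as $n\to\infty$ for every fixed $\mu$. So in these environments, additional tasks do remove the uncertainty within the tasks.

Because \eqref{eq:rate} is two-sided, it also gives a guarantee for learning the hyperposterior. Let $\varepsilon(\cQ)$ denote its right side, and let $\widehat\cQ$ minimize $\eer_{w(N(\cQ),\mu)}(\cQ)+\varepsilon(\cQ)$ over any family of hyperposteriors with $N(\cQ)\ge1$. On the event of the theorem, $\er(\widehat\cQ)\le\er(\cQ)+2\varepsilon(\cQ)$ for every $\cQ$ in the family. The comparison is with the transfer risk of $\cQ$ itself, with no within-task penalty.

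\section{Lower Bounds}\label{sec:lower}
The results of this section apply to every bound that can be computed from the observed training sets and from knowledge of the learning algorithm. They rest on a problem in which the risk after $k$ examples is concealed from anyone who has at most $k$ examples.

\subsection{Fixed Sample Sizes}\label{sec:shamir}
Fix $J\ge1$, a finite set $\cK$ of positive integers and a large finite field $\mathbb F$ of odd order. Given signs $b=(b_{j,k})_{j\le J,\,k\in\cK}$, draw independent uniformly random polynomials $f_{j,k}$ over $\mathbb F$ of degree at most $k$, subject to $f_{j,k}(0)=b_{j,k}\in\{-1,1\}$. They define a data distribution as follows. The input is $x=(u,(f_{j,k}(u))_{j,k})$ with $u$ uniform on $\mathbb F\setminus\{0\}$, and the label is $0$.

Let $\mathcal Y=\{0,\frac12,1\}$ and $\ell(y,y')=|y-y'|$. Let $H$ be the finite set of all maps from inputs to $\mathcal Y$, and let $P_1,\dots,P_J$ be distinct priors of full support. On input $(S,P_j)$, the algorithm returns the point mass at the following hypothesis. Suppose that $|S|=k\in\cK$ and that the $k+1$ values of $u$ in $S$ and in the test input are distinct. Then the hypothesis interpolates the $(j,k)$ coordinates by a polynomial of degree at most $k$. It predicts $1$ if the constant term is $1$, and $0$ otherwise. In all other cases it predicts $\frac12$.

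This problem has two properties.
\begin{enumerate}
\item[(a)] Given the task and $m=k\in\cK$, the expected risk with prior $P_j$ is $\frac12(1+\zeta_kb_{j,k})$. Here $\zeta_k$ is the probability that $k+1$ draws of $u$ are distinct, which tends to $1$ as $\mathbb F$ grows. For $m\notin\cK$ the risk is $\frac12$.
\item[(b)] Given $b$ and $m$, the distribution of $S$, averaged over the polynomials, depends only on
\[
Y=\big(m,(b_{j,k})_{j\le J,\ k\in\cK,\ k<m}\big).
\]
Indeed, the values of $f_{j,k}$ at no more than $k$ distinct nonzero points are independent and uniform, whatever $b_{j,k}$ is \citep{shamir}.
\end{enumerate}

\begin{proposition}\label{prop:fixed}
For every $m\ge1$ and $\epsilon>0$ there are a learning algorithm, a prior and two environments with the following properties. Every training set has size $m$, the training sets have the same distribution in both environments, and the transfer risk is at most $\epsilon$ in one and at least $1-\epsilon$ in the other.
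\end{proposition}
\begin{proof}
Take $J=1$ and $\cK=\{m\}$. Fix the sign to $-1$ in one environment and to $1$ in the other, and apply (a) and (b).
\end{proof}

A bound that is valid with probability $1-\delta$ in the second environment thus overestimates the risk in the first by at least $1-2\epsilon$ with the same probability, for every $n$.

\subsection{Poisson Sample Sizes}
\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds. Let $\mu\ge1$, $J\ge1$, $0<\delta\le1/8$ and $N=n/\log(J/\delta)\ge1$. Then there are a learning problem, a learning algorithm and priors $P_1,\dots,P_J$ with this property. Let $\widehat B_1,\dots,\widehat B_J$ be functions of $S_1,\dots,S_n$ such that
\[
\Pr\big(\er(P_j)\le\widehat B_j\text{ for all }j\big)\ge1-\delta
\]
in every environment of $\cE_\mu$. Then in some environment of $\cE_\mu$,
\[
\Pr\big(\widehat B_j\ge\er(P_j)+c\,\Gamma_{1/240}(N,\mu)\text{ for some }j\big)>\delta .
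\]
\end{theorem}

For comparison, let $\cP$ be uniform on the $J$ priors and let $\cQ$ be a point mass. Then $\KL(\cQ\|\cP)=\log J$, so $N(\cQ)$ is within a constant factor of $N$. Such a factor changes $\Gamma_\theta$ by at most a constant factor. Theorems~\ref{thm:rate} and~\ref{thm:lower} therefore differ only in the constant in front and in the value of $\theta$. Each regime of \eqref{eq:regimes} is optimal in this sense, including its dependence on $\KL(\cQ\|\cP)$ and $\delta$.

\begin{proof}
\emph{Step 1: reduction to testing.} Call $\Delta$ \emph{unavoidable} if, for some learning problem, there are environments $\tau_0,\dots,\tau_J\in\cE_\mu$ with the following properties.
\begin{itemize}
\item The risk $\er(P_j)$ equals $\frac12$ under $\tau_0$ and is at least $\frac12+\Delta$ under $\tau_j$, for $1\le j\le J$.
\item A training set can be generated from a variable $Y$ by a random mechanism common to all the environments.
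\item The law of $Y$ under $\tau_j$ has density $1+\psi_j$ with respect to its law under $\tau_0$. Under $\tau_0$ we have $\E\psi_j^2\le1/(2N)$ and $\E\psi_i\psi_j=0$ for $i\ne j$.
\end{itemize}
In this situation, the event $\Omega=\{\max_j\widehat B_j\ge\frac12+\Delta\}$ has probability at least $1-\delta$ under each of $\tau_1,\dots,\tau_J$. Consider the uniform mixture of the corresponding laws of $(Y_1,\dots,Y_n)$. Its density with respect to the law under $\tau_0$ has second moment
\[
\frac1{J^2}\sum_{i,j}(1+\E\psi_i\psi_j)^n\le1+\frac{e^{n/(2N)}}J\le1+\delta^{-1/2}.
\]
By the Cauchy--Schwarz inequality, $\Omega$ has probability at least $(1-\delta)^2/(1+\delta^{-1/2})>\delta$ under $\tau_0$. It thus suffices to show that $c\,\Gamma_{1/240}(N,\mu)$ is unavoidable.

\emph{Step 2: $(8N)^{-1/2}$ is unavoidable.} Let each task have $\lambda_t=\mu$ and a single input $x=b\in\{-1,1\}^J$ with label $0$, and use the loss of Section~\ref{sec:shamir}. With prior $P_j$, the algorithm returns the hypothesis $x\mapsto(1+x_j)/2$. Let $Y=b$ be uniform under $\tau_0$ and take $\psi_j=b_j/\sqrt{2N}$. All three properties are immediate.

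\emph{Step 3: correlating the signs with the arrival rate.} We use the problem of Section~\ref{sec:shamir}, with $\cK$ the set of integers in $[2\mu,4\mu]$ and $\mathbb F$ so large that all $\zeta_k\ge\frac12$. Note that $\mu\le|\cK|\le3\mu$. Let $\Pi_0$ be the law of $\mu$ plus an exponential variable of mean $\mu$, and put $\bar p(l)=\int\po_\lambda(l)\,d\Pi_0(\lambda)$.

Call $\gamma>0$ \emph{admissible} if for each $k\in\cK$ there is a signed measure $\nu_k$ on $[\mu,\infty)$, of total variation norm at most $1$, such that $u_k(l)=\int\po_\lambda(l)\,d\nu_k(\lambda)$ satisfies
\begin{equation}
u_k(k)\ge\gamma,\qquad\sum_{l>k}\frac{u_k(l)^2}{\bar p(l)}\le\frac\mu N .
\label{eq:admissible}
\end{equation}
Such a measure changes the probability of size $k$, at which $b_{j,k}$ affects the risk. It hardly changes the probabilities of larger sizes, at which $b_{j,k}$ is visible. The following lemma is proved in Appendix~\ref{app:measures}.

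\begin{lemma}\label{lem:measures}
There is an absolute constant $C_0\ge e$ such that:
\begin{enumerate}
\item[(i)] if $\eta\le4$ and $e^{\eta L/70}>C_0$, then $C_0^{-1}N^{-1/2}e^{\eta L/70}$ is admissible;
\item[(ii)] if $\eta\ge4$, then $e^{-12L/\eta}$ is admissible.
\end{enumerate}
\end{lemma}

We claim that $\gamma/24$ is unavoidable whenever $\gamma$ is admissible. Let $\Pi=\frac1{6\mu}\sum_k|\nu_k|+\alpha\Pi_0$, where $\alpha\ge\frac12$ is chosen to make $\Pi$ a probability measure. Under $\tau_0$, let $b$ be uniform and let $\lambda\sim\Pi$ independently. Under $\tau_j$, let $(b,\lambda)$ have the joint law
\[
2^{-J|\cK|}\Big(d\Pi(\lambda)+\frac1{6\mu}\sum_{k\in\cK}b_{j,k}\,d\nu_k(\lambda)\Big).
\]
This is nonnegative by the choice of $\Pi$, and it has total mass $1$ because the signs average to zero. In every environment the polynomials are drawn given $b$ as before, and the size distribution is $\po_\lambda$.

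By (a), $\er(P_j)$ equals $\frac12$ under $\tau_0$. Under $\tau_j$ it equals
\[
\frac12+\frac1{12\mu}\sum_{k\in\cK}\zeta_ku_k(k)\ge\frac12+\frac\gamma{24}.
\]
Take $Y$ as in (b) and let $p_\Pi(l)=\int\po_\lambda(l)\,d\Pi(\lambda)\ge\bar p(l)/2$. Summing over the signs that $Y$ does not contain gives
\[
\psi_j=\frac1{6\mu\,p_\Pi(m)}\sum_{k\in\cK,\,k<m}b_{j,k}\,u_k(m).
\]
Under $\tau_0$ the signs are independent of each other and of $m$. Hence the $\psi_j$ are orthogonal, and \eqref{eq:admissible} gives
\[
\E\psi_j^2=\frac1{36\mu^2}\sum_{k\in\cK}\sum_{l>k}\frac{u_k(l)^2}{p_\Pi(l)}\le\frac{3\mu}{36\mu^2}\cdot\frac{2\mu}N\le\frac1{2N}.
\]
This proves the claim.

\emph{Step 4: comparison with $\Gamma_\theta$.} Let $\theta=1/240$ and $c=1/(24C_0)$. Suppose first that $\eta\le4$. Then $cN^{-1/2}e^{\eta L/70}$ is unavoidable, by Step~2 if $e^{\eta L/70}\le C_0$ and by Lemma~\ref{lem:measures}(i) otherwise. This suffices because $\Gamma_\theta\le N^{-1/2}e^{\theta\eta L/2}$.

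Now let $\eta>4$, so that $\cE_{L/16}\subset\cE_\mu$. The previous case, with $L/16$ in place of $\mu$, shows that $cN^{-1/2}e^{4L/70}$ is unavoidable. This suffices if $\theta\eta\le4/35$. If $\theta\eta>4/35$, then $1+\theta\eta\le10\theta\eta$. Hence $\Gamma_\theta\le e^{-L/(20\theta\eta)}=e^{-12L/\eta}$, and Lemma~\ref{lem:measures}(ii) completes the proof.
\end{proof}

\section{Conclusion}
Whether many small tasks determine the transfer risk of an arbitrary algorithm depends on how their sample sizes arise. For a fixed size they do not. For fluctuating sizes, Theorem~\ref{thm:main} reduces the within-task term of the PAC-Bayesian bound by a factor that can be made very small without any assumption on the algorithm or the data. For Poisson sizes the bound converges to the transfer risk at the rate \eqref{eq:regimes}, and no other bound improves on this rate beyond its constants.

Several questions remain. Our two values of $\theta$ are far apart, and it would be interesting to find the exact exponent. The size model is an assumption on how the data were collected, and one could ask for the best weights under other models. Finally, our results are statistical. Some weights are negative, so the loss cannot simply be replaced by a convex upper bound, and minimizing the bound efficiently requires further work.

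\appendix
\section{Proof of Lemma~\ref{lem:pb}}\label{app:pb}
By scaling we may assume $B=1$. Let $Z=\E_{f\sim\rho_0}e^{l\dev(f)^2}\ge1$. By Jensen's inequality and \eqref{eq:DV},
\[
l\,(\E_{f\sim\rho}\dev(f))^2\le\KL(\rho\|\rho_0)+\log Z .
\]
For fixed $f$, Hoeffding's lemma gives $\E\, e^{s\dev(f)}\le e^{s^2/(8l)}$ for all real $s$. With an independent standard normal variable $\zeta$,
\[
\E\, e^{l\dev(f)^2}=\E\, e^{\sqrt{2l}\,\zeta\dev(f)}\le\E\, e^{\zeta^2/4}=\sqrt2 .
\]
Averaging over $f\sim\rho_0$ gives $\E Z\le\sqrt2$. \qed

\section{Proof of Lemma~\ref{lem:poly}}\label{app:poly}
(i) Let $d=s-1$. By Wallis' product, $c_{s,1}=\prod_{i\le d}\frac{4i^2}{4i^2-1}\le\pi/2$. For $1\le j\le d$,
\[
|c_{s,j+1}|=\frac1{4j^2-1}\prod_{i\le d,\,i\ne j}\frac{i^2}{|i^2-j^2|}
=\frac1{4j^2-1}\cdot\frac{2\,(d!)^2}{(d-j)!\,(d+j)!}\le\frac2{4j^2-1}.
\]
These bounds sum to $1$ over $j\ge1$. The second claim follows because $2+\pi/2\le4$ and $\|\cdot\|_1$ is submultiplicative.

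For the other parts we factor $A_s$. The $c_{s,j}$ are Lagrange interpolation coefficients, so the functional $\mathcal L(f)=f(0)-\sum_jc_{s,j}f(\xi_j)$ vanishes on polynomials of degree less than $s$. The $i$-th derivative $A_s^{(i)}(1)$ is the value of $\mathcal L$ at $x(x-1)\cdots(x-i+1)$. Hence $A_s=(1-z)^sM_s$ for a polynomial $M_s$ with $M_s(0)=1$. Moreover, $A_s^{(s)}(1)=\mathcal L(f)$ for every monic $f$ of degree $s$. The choice $f=\prod_j(x-\xi_j)$ gives $|A_s^{(s)}(1)|=\prod_j\xi_j$.

Multiplying a nonzero real polynomial by $1-z$ increases the number of sign changes of its coefficients by at least one; this is the lemma behind Descartes' rule of signs. Since $A_s$ has $s+1$ terms, it has at most $s$ sign changes. So $M_s$ has none, and
\begin{equation}
\|M_s\|_1=M_s(1)=\frac1{s!}\prod_{j=1}^s\xi_j=\frac{4^{s-1}(s-1)!}s .
\label{eq:Ms}
\end{equation}
We also use $\|Ap\|_1\le\|A\|_1\|p\|_1$ and $(AA')(p*p')=(Ap)*(A'p')$, where $*$ denotes convolution.

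(ii) Extend $\po_\lambda$ by zero to the negative integers. Then $((1-z)^s\po_\lambda)(k)=\partial_\lambda^s\po_\lambda(k+s)$ for all $k\in\mathbb Z$. We have
\[
\sum_{k\ge0}\frac{\po_{\lambda+x}(k)\po_{\lambda+y}(k)}{\po_\lambda(k)}=e^{xy/\lambda}.
\]
Differentiating $s$ times in each of $x$ and $y$ at $0$ gives $\sum_k(\partial^s_\lambda\po_\lambda(k))^2/\po_\lambda(k)=s!/\lambda^s$. By the Cauchy--Schwarz inequality, $\|(1-z)^s\po_\lambda\|_1\le\sqrt{s!/\lambda^s}$. From \eqref{eq:Ms}, $s!\le e\sqrt s\,(s/e)^s$ and $4<e^{3/2}$ we obtain
\[
\|A_s\po_\lambda\|_1\le\frac{4^{s-1}(s!)^{3/2}}{s^2\lambda^{s/2}}\le s^{-5/4}\Big(\frac4{e^{3/2}}\Big)^{s-1}\Big(\frac{s^3}\lambda\Big)^{s/2}\le\Big(\frac{s^3}\lambda\Big)^{s/2}.
\]
The claim follows because $\po_\lambda$ is the $r$-fold convolution of $\po_{\lambda/r}$.

(iii) If $v<rs/2$, the claimed bound exceeds $4^r$ and (i) applies. Otherwise, since each summand has variance at most $\frac14$, we can split the summands greedily into $rs$ groups, each of variance at least $v'=v/(2rs)\ge\frac14$. The law $p'$ of the sum over one group is log-concave, hence unimodal. On $[-\pi,\pi]$ its characteristic function is bounded in absolute value by $e^{-v'(1-\cos x)}\le e^{-2v'x^2/\pi^2}$. Fourier inversion gives $\max p'\le\sqrt{\pi/(8v')}$. Thus
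\[
\|(1-z)p'\|_1=2\max p'\le\sqrt{\pi rs/v},\qquad\text{and so}\qquad\|(1-z)^{rs}p\|_1\le(\pi rs/v)^{rs/2}.
\]
Finally, \eqref{eq:Ms} and $(s-1)!\le(s/2)^{s-1}$ give $\|M_s^r\|_1\le(2s)^{rs}$. Multiplying the two bounds proves the claim. \qed

\section{Proof of Lemma~\ref{lem:measures}}\label{app:measures}
Fix $k\in\cK$. The letter $C$ denotes absolute constants whose value may change.

\paragraph{Duality.}
Let $I\subset[\mu,\infty)$ be a compact interval. Let $\mathcal V$ be the Hilbert space of real sequences $v=(v_l)_{l>k}$ with $\|v\|^2=\frac\mu N\sum_lv_l^2\,\bar p(l)<\infty$. For finitely supported $v$ put
\[
\epsilon(v)=\max_{\lambda\in I}\Big|\po_\lambda(k)-\sum_{l>k}v_l\po_\lambda(l)\Big|+\|v\| .
\]
Suppose that $\epsilon(v)\ge\gamma$ for all such $v$. Equip the product of the space of continuous functions on $I$ and $\mathcal V$ with the sum of the two norms. Then the point $(\po_\cdot(k),0)$ has distance at least $\gamma$ from the subspace of all pairs $(\sum_lv_l\po_\cdot(l),v)$ with $v$ finitely supported.

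By the Hahn--Banach theorem, some linear functional of norm at most $1$ vanishes on the subspace and is at least $\gamma$ at the point. It is given by a signed measure $\nu_k$ on $I$ and an element $g\in\mathcal V$, both of norm at most $1$. Thus $u_k(k)\ge\gamma$ and $u_k(l)=-\frac\mu Ng_l\,\bar p(l)$ for $l>k$, which implies \eqref{eq:admissible}. It remains to choose $I$ and bound $\epsilon=\epsilon(v)$ from below.

The distribution $\bar p$ is the convolution of $\po_\mu$ with the geometric law $i\mapsto\frac1{\mu+1}(\frac\mu{\mu+1})^i$. For $l\ge2\mu$, Markov's inequality shows that $\po_\mu$ has mass at least $\frac12$ on $\{0,\dots,l\}$. Hence $\bar p(l)\ge\frac1{4\mu}e^{-l/\mu}$ for these $l$. Define the polynomial
\[
F(\lambda)=1-\sum_{j\ge1}v_{k+j}\frac{k!}{(k+j)!}\lambda^j .
\]
Using $2\mu\le k\le4\mu$, we get
\begin{equation}
F(0)=1,\qquad\max_{\lambda\in I}\po_\lambda(k)|F(\lambda)|\le\epsilon,\qquad\sum_{j\ge1}v_{k+j}^2e^{-j/\mu}\le4e^4N\epsilon^2 .
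\label{eq:F}
\end{equation}

\paragraph{An inequality for entire functions.}
Let $R>0$ and $0<y<1$, and consider the slit disc $\{|z|<R\}\setminus[yR,R]$. Seen from $0$, the slit has harmonic measure
\[
\omega=\frac2\pi\arcsin\frac{1-y}{1+y}=1-\frac4\pi\arctan\sqrt y
\]
\citep[Section III.9]{garnett}. In particular, $\omega\ge(1-y)/\pi$ and $1-\omega\le\frac4\pi\sqrt y$.

The remaining harmonic measure lies on the circle. It has mass $1-\omega$, and by monotonicity in the domain it is at most the normalized arc length. Let $f$ be entire and let $\|f\|_R$ be its quadratic mean on the circle. Subharmonicity of $\log|f|$ and Jensen's inequality give
\[
\log|f(0)|\le\omega\log\max_{[yR,R]}|f|+\frac{1-\omega}2\log\frac{\|f\|_R^2}{1-\omega}.
\]
Since $-(1-\omega)\log(1-\omega)\le\omega$, we conclude that
\begin{equation}
|f(0)|\le\Big(\sqrt e\max_{[yR,R]}|f|\Big)^\omega\|f\|_R^{1-\omega}.
\label{eq:twoconst}
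\end{equation}

\paragraph{Part (i).}
Since $C_0\ge e$, the hypothesis implies $\eta L>1$, that is, $\mu<L^3$. Hence $\sqrt\mu\le CN^{1/16}$. Take $R=k$, $y=1-\eta/8\ge\frac12$ and $I=[yk,k]\subset[\mu,\infty)$. We have $\po_k(k)\ge1/(e\sqrt k)$, and $\log x+1-x\ge-(1-x)^2$ on $[\frac12,1]$. For $\lambda\in I$ this gives
\[
\po_\lambda(k)=\po_k(k)\,e^{k(\log(\lambda/k)+1-\lambda/k)}\ge\frac{e^{-k\eta^2/64}}{e\sqrt k}\ge\frac{N^{-1/16}}{2e\sqrt\mu}.
\]
By \eqref{eq:F}, $\max_I|F|\le C\epsilon N^{1/8}$.

The product $k!\,k^j/(k+j)!=\prod_{i\le j}(1+i/k)^{-1}$ is at most $1$ for $j\le2k$ and at most $3^{-(j-2k)}$ for $j>2k$. In both cases it is at most $e^{8-j/\mu}$. Parseval's identity and \eqref{eq:F} give $\|F\|_k^2\le1+CN\epsilon^2$.

Let $X=\max\{1,\epsilon\sqrt N\}$. Then \eqref{eq:twoconst} for $f=F$ yields $1\le(CXN^{-3/8})^\omega(CX)^{1-\omega}$. As $\omega\ge\eta/(8\pi)$ and $3/(64\pi)\ge1/70$, there is an absolute constant $C_0\ge e$ with
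\[
X\ge C_0^{-1}N^{3\omega/8}\ge C_0^{-1}e^{\eta L/70}.
\]
By hypothesis the right side exceeds $1$. Hence $X=\epsilon\sqrt N$, and (i) follows.

\paragraph{Part (ii).}
Now $L\ge16\mu\ge16$, and we may assume $\epsilon\le1$. Take $R=L$, $y=\eta^{-2}$, $I=[\mu,L]$ and $f(\lambda)=e^{-\lambda}F(\lambda)$. By \eqref{eq:F},
\[
\max_I|f|\le\epsilon\,k!/\mu^k\le4^{4\mu}\epsilon\qquad\text{and}\qquad|v_{k+j}|\le2e^2\sqrt N\,e^{j/2}.
\]
Since $k!/(k+j)!\le1/j!$, we get $\|f\|_L\le e^L\cdot2e^2\sqrt N\,e^{\sqrt e\,L}\le e^{4L}$. Moreover $1-\omega\le4/(\pi\eta)\le\frac12$, so $(1-\omega)/\omega\le8/(\pi\eta)$. Now \eqref{eq:twoconst} gives
\[
\log\frac1\epsilon\le\frac12+4\mu\log4+\frac{32L}{\pi\eta}\le\frac{12L}\eta ,
\]
where the last step uses $1\le\mu=L/\eta^2\le L/(4\eta)$. \qed

\end{document}
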